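# Dimension-free minimax rates for STIT trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** STIT forests are random forests whose trees are grown by random hyperplane cuts, without looking at the data. They are known to be minimax optimal when the covariates fill a linear subspace, but their adaptation to more general low-dimensional structure has remained open. We settle this question for isotropic cuts, with bounds that never involve the ambient dimension. On *every* compact support, and for $\beta$-Hölder regression functions with $\beta\in(0,1]$, a properly tuned forest attains the minimax risk up to a factor $(\log n)^{2\beta}$. For a single tree the factor is $(\log n)^{3\beta}$, and both exponents are sharp. For forests, the logarithm disappears on sets of doubling dimension $d$, even after a small full-dimensional perturbation. On curved manifolds, forests attain the intrinsic minimax rate for every smoothness $s\in(0,2]$. The analysis replaces the number of cells, which has no dimension-free bound, by a smaller quantity that still controls the variance of a forest.

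## 1. Introduction

Random forests [5] average many randomized regression trees. They are routinely used with far more covariates than nonparametric rates in the ambient dimension would allow. A common explanation is that the covariates lie near a set of much smaller complexity. Such adaptation has been proved for local polynomials on manifolds [3] and for nearest neighbors [11]. It also holds for some trees fitted to the covariates. On sets of doubling dimension $d$, random projection trees [7] estimate Lipschitz functions at the rate of dimension $O(d\log d)$ [12], and trees built from metric nets reach the rate of dimension $d$ [13].

The most precise theory of forests concerns *purely random* forests, whose partitions are independent of the sample [1, 8, 10]. For Mondrian forests [14], Mourtada, Gaïffas and Scornet [16] computed the law of the cell containing a point and the expected number of cells. They deduced minimax rates on the cube for smoothness $s\le2$. Later work has addressed debiasing and inference [6], and pointwise rates [2]. All these rates are governed by the ambient dimension.

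This paper is about the oblique counterpart of Mondrian forests, which is built on the stable under iteration (STIT) tessellations of Nagel and Weiss [17]. O'Reilly and Tran [18] proved that STIT forests are minimax for $s\le 2$, and that their rate adapts when the covariates lie in a linear subspace. This leaves open the case of curved, fractal or approximately low-dimensional supports. Can a forest whose cuts ignore the data adapt to such a support, however large the ambient dimension?

The usual argument bounds the bias by the diameter of a cell, and the variance of the forest by that of a tree, hence by the number of cells. Both quantities diverge with the ambient dimension. We replace them by the distance between two random points of a cell and by an *effective* number of cells. These are controlled by any cover of the support at a single scale, with numerical constants.

As a result, STIT forests are minimax up to $(\log n)^{2\beta}$ on every compact set, and single trees up to $(\log n)^{3\beta}$. Lower bounds match both factors up to powers of $\log\log n$. Forests incur no logarithmic loss on doubling sets, nor on manifolds, where we reach smoothness two. To our knowledge, these are the first minimax guarantees for purely random forests on nonlinear supports that are uniform in the ambient dimension.

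**Agenda.** Section 2 fixes the setting, and Section 3 describes the algorithm. Section 4 gives three properties of the partitions: their effective number of cells (Proposition 1), the spread of a cell (Proposition 2) and its drift on a manifold (Proposition 3). Section 5 derives the risk bounds (Theorems 1–4) and the lower bounds (Proposition 4). Section 6 concludes, and the proofs are in Section 7.

## 2. Setting and notations

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $n\ge3$. Unless stated otherwise, $c$ and $C$ are positive numerical constants that may change from line to line. **No constant depends on the ambient dimension $D$.**

**Setting.** We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. The covariate $X$ has law $\mu$ on a compact set $\mathcal X\subset\mathbf R^D$, and $|Y|\le1$. The regression function is $f(x)=\mathbb E[Y\mid X=x]$. The risk of an estimator is
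$$\mathcal R(\hat f)=\mathbb E\big[(\hat f(X)-f(X))^2\big],$$
where the expectation includes the sample and any randomization.

For $\beta\in(0,1]$, let $\mathscr H(\mathcal X,\beta)$ be the class of such distributions for which $|f(x)-f(y)|\le\|x-y\|^\beta$ on the support of $\mu$. Other Hölder constants are obtained by rescaling $\mathcal X$. We write $\mathcal R_n^*(\mathcal X,\beta)$ for the minimax risk over this class.

Let $N(r)$ be the largest size of an *$r$-separated* subset of $\mathcal X$, that is, one whose pairwise distances exceed $r$. The following estimate is classical, and is reproved in Section 7.

**Lemma 1.** *Let $\psi_n=1\wedge\inf_{r>0}\{r^{2\beta}+N(r)/n\}$. Then $\psi_n/128\le\mathcal R_n^*(\mathcal X,\beta)\le8\psi_n$.*

**Trees and forests.** Given a finite partition, the tree estimate at $x$ is the mean of the responses whose covariates lie in the cell of $x$. It equals $0$ if there are none. A forest is the average of $M$ tree estimates, based on independent random partitions and on the same sample. These estimates take values in $[-1,1]$, so their risk is at most $4$.

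## 3. The STIT forest algorithm

A pair $(g,t)\in\mathbf R^D\times\mathbf R$ represents the hyperplane $\{\langle g,x\rangle=t\}$. It *separates* two points if exactly one of them satisfies $\langle g,x\rangle\le t$. With $\gamma_D$ the standard Gaussian law, set
$$\Lambda(\mathrm dg,\mathrm dt)=\kappa\,\gamma_D(\mathrm dg)\,\mathrm dt,\qquad \kappa=\sqrt{\pi/2}.$$
This measure is invariant under rotations and translations of space. The hyperplanes separating $x$ from $y$ have measure $\kappa\,\mathbb E|\langle g,x-y\rangle|=\|x-y\|$. For a bounded set $A$, let $[A]$ be the set of hyperplanes that separate two of its points.

> **Algorithm 1.** $\mathtt{Grow}(A,u,\lambda)$ partitions a cell $A$ born at time $u$.
>
> 1. Draw an exponential variable $E$ of rate $\Lambda([A])$.
> 2. If $u+E>\lambda$, return $\{A\}$.
> 3. Otherwise, draw a hyperplane from $\Lambda$ conditioned on $[A]$. It cuts $A$ into $A_0$ and $A_1$.
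> 4. Return $\mathtt{Grow}(A_0,u+E,\lambda)\cup\mathtt{Grow}(A_1,u+E,\lambda)$.

Fix any ball $\Omega\supset\mathcal X$. The STIT partition with *lifetime* $\lambda$ is $\Pi_\lambda=\mathtt{Grow}(\Omega,0,\lambda)$. It is almost surely finite, because all splitting rates are at most $\Lambda([\Omega])<\infty$. We write $A_\lambda(x)$ for the cell containing $x$, and $\hat f_{\lambda,M}$ for the forest built on $M$ independent copies of $\Pi_\lambda$.

Up to the normalization of $\lambda$, this is the isotropic estimator of [18]. Coordinate directions in place of Gaussian ones would give the Mondrian forest. That forest cuts a unit diagonal segment $\sqrt D$ times as often as a unit coordinate segment, which is why we consider isotropic cuts.

## 4. Local and global properties of STIT partitions

We rely on two known facts. Let $\mathcal P$ be a Poisson process of hyperplanes with intensity $\lambda\Lambda$. Its *arrangement* is the partition of $\Omega$ in which two points share a cell when no hyperplane of $\mathcal P$ separates them.

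**Fact 1** (Cell distribution [17, 18]). *For each $x\in\Omega$, the cell $A_\lambda(x)$ has the law of the cell of $x$ in the arrangement. In particular, $\mathbb P(y\in A_\lambda(x))=e^{-\lambda\|x-y\|}$.*

Indeed, hyperplanes that cut the current cell of $x$ arrive at rate $\Lambda$, and letting the other hyperplanes arrive as well does not change that cell.

**Fact 2** (Exponential formula). *For measurable $h\ge1$, we have $\mathbb E\prod_{H\in\mathcal P}h(H)=\exp\big(\lambda\int(h-1)\,\mathrm d\Lambda\big)$.*

For a probability measure $\nu$ and a function $G\ge0$,
$$\mathbb E\sum_{A\in\Pi_\lambda:\,\nu(A)>0}G(A)=\int\mathbb E\Big[\frac{G(A_\lambda(x))}{\nu(A_\lambda(x))}\Big]\nu(\mathrm dx).\tag{4.1}$$
By Fact 1, such sums can therefore be computed in the arrangement. This reduction of a recursive partition to a non-recursive one underlies the cell counts of [16, Proposition 2] and [18].

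In particular, the expected number of cells of positive mass is $\int\mathbb E[\mu(A_\lambda(x))^{-1}]\,\mu(\mathrm dx)$. It has no dimension-free bound, since about $\lambda r\sqrt D$ hyperplanes cut a ball of radius $r$. We work instead with the smaller quantity
$$K_\lambda=\int\Big(\mathbb E\big[\mu(A_\lambda(x))^{-1/2}\big]\Big)^2\mu(\mathrm dx).$$
We call $z_1,\dots,z_J\in\mathbf R^D$ an *$r$-cover* if $\mathcal X\subset\bigcup_jB(z_j,r)$.

**Proposition 1** (Effective number of cells). *If $\mathcal X$ has an $r$-cover of size $J$, then for every $\lambda>0$,*
$$K_\lambda\le J\,e^{6\lambda r}\tag{4.2}$$
*and*
$$\mathbb E\sum_{A\in\Pi_\lambda}\big(1\wedge n\mu(A)\big)\le4J\,e^{5\lambda r\sqrt{\log n}}.\tag{4.3}$$

The first bound governs forests, and the second governs trees. The proof gives each cell a weight that decreases with the squared offsets of the hyperplanes separating it from a point of the cover. Similar scores are used to rank buckets in multi-probe hashing [15], and the entropy of the bucket of a nearby point was studied in [19].

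We next measure the size of a cell as seen by $\mu$. Let $X\sim\mu$ be independent of $\Pi_\lambda$. Given both, draw $X'$ from $\mu$ conditioned on $A_\lambda(X)$.

**Proposition 2** (Spread of a cell). *For an $r$-cover $z_1,\dots,z_J$, set*
$$\Gamma=\max_i\sum_{j}e^{-\lambda\|z_i-z_j\|/6}\in[1,J],\qquad\delta=18r+\frac{6(3+\log\Gamma)}{\lambda}.$$
*Then $\mathbb E\,e^{\lambda\|X-X'\|/6}\le\Gamma e^{3\lambda r}$ and $\mathbb E\|X-X'\|^4\le\delta^4$.*

*Remark 1.* These two propositions show that $\Pi_\lambda$ is a universal quantizer. By Jensen's inequality, the expected entropy of the cell of $X$ is at most $\log K_\lambda$. For $J\ge2$ and $\eta\in(0,1]$, the choice $\lambda=\eta(\log J)/r$ gives entropy at most $(1+6\eta)\log J$ and root mean squared error $O(r/\eta)$.

To exploit smoothness beyond one, we need cells to be centered on average. This is measured by the drift $b_\lambda(x)=\mathbb E[X'-X\mid X=x]$.

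**Assumption 1.** There are an integer $m\ge1$ and constants $\tau\in(0,1]$ and $V<\infty$ such that:

1. For each $x\in\mathcal X$, there are an $m$-dimensional subspace $T$ and a $C^1$ map $\varphi:T\cap B(0,\tau)\to T^\perp$, with $\varphi(0)=0$ and $\|\mathrm D\varphi(u)\|_{\rm op}\le\|u\|/\tau$. The graph $\{x+u+\varphi(u)\}$ is contained in $\mathcal X$ and contains $\mathcal X\cap B(x,\tau)$.
2. The $m$-dimensional volume of $\mathcal X$ is at most $V$. With respect to this volume, $\mu$ has a positive density $p$ such that $\log p$ is $(1/\tau)$-Lipschitz.

Every compact $C^2$ submanifold without boundary, with a positive Lipschitz density, satisfies this assumption for some $\tau$ and $V$.

**Proposition 3** (Drift on a manifold). *Under Assumption 1, there is $C=C(m,\tau,V)$ such that, for all $\lambda\ge1/\tau$,*
$$K_\lambda\le C\lambda^m,\qquad\mathbb E\,e^{\lambda\|X-X'\|/6}\le C,\qquad\int\|b_\lambda\|^2\,\mathrm d\mu\le C\lambda^{-4}.$$

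Thus a cell has spread of order $1/\lambda$, whereas its average displacement is of order at most $1/\lambda^2$.

## 5. Minimax theory for STIT forests

Section 5.1 gives a general risk bound. Sections 5.2–5.4 treat arbitrary supports, doubling sets and manifolds. Section 5.5 discusses the choice of the lifetime.

### 5.1. A risk bound from a single cover

**Theorem 1.** *Consider a distribution in $\mathscr H(\mathcal X,\beta)$ and an $r$-cover of size $J$. For all $\lambda>0$ and $M\ge1$, with $\delta$ as in Proposition 2,*
$$\mathcal R(\hat f_{\lambda,M})\le2\delta^{2\beta}+\frac{4J}{n}e^{6\lambda r}+\frac1M.\tag{5.1}$$
*A single tree satisfies*
$$\mathcal R(\hat f_{\lambda,1})\le2\delta^{2\beta}+\frac{16J}{n}e^{5\lambda r\sqrt{\log n}}.\tag{5.2}$$

The cover appears only in the analysis. No assumption is made on $\mu$ below the scale $r$, where it may be full-dimensional.

### 5.2. Forests are nearly minimax on every support, and improve on trees

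**Theorem 2.** *Let $\mathcal X\subset\mathbf R^D$ be compact, $\beta\in(0,1]$ and $M\ge n$. Then*
$$\inf_\lambda\sup_{\mathscr H(\mathcal X,\beta)}\mathcal R(\hat f_{\lambda,M})\le C(\log n)^{2\beta}\,\mathcal R_n^*(\mathcal X,\beta),$$
$$\inf_\lambda\sup_{\mathscr H(\mathcal X,\beta)}\mathcal R(\hat f_{\lambda,1})\le C(\log n)^{3\beta}\,\mathcal R_n^*(\mathcal X,\beta).$$

The benchmark is the best estimator that knows $\mathcal X$. No particular notion of intrinsic dimension has to be chosen, and both $\mathcal X$ and $D$ may vary with $n$. The next result shows that neither exponent can be lowered, even if the lifetime is tuned to the distribution.

**Proposition 4.** *There is a numerical $n_0$ such that the following holds for all $n\ge n_0$ and $\beta\in(0,1]$.*

*(i) There are a finite set $\mathcal X$ and a distribution in $\mathscr H(\mathcal X,\beta)$ such that, for all $\lambda$ and $M$,*
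$$\mathcal R(\hat f_{\lambda,M})\ge c\Big(\frac{\log n}{\log\log n}\Big)^{2\beta}\mathcal R_n^*(\mathcal X,\beta).$$

*(ii) There are a finite set $\mathcal X$ and a distribution in $\mathscr H(\mathcal X,\beta)$ such that, for all $\lambda$,*
$$\mathcal R(\hat f_{\lambda,1})\ge c\Big(\frac{\log n}{\log\log n}\Big)^{3\beta}\mathcal R_n^*(\mathcal X,\beta).$$

In fixed dimension, trees and forests share the same minimax rate for $\beta\le1$ [16, 18]. On the sets of part (ii), which depend on $n$, the best forest beats the best tree by a diverging factor. The gain comes from the variance. Variance reduction in other purely random forests was studied in [8, 10].

### 5.3. Forests lose no logarithm near doubling sets

A set has *doubling dimension at most $d$* if its intersection with any ball can be covered by $2^d$ balls of half the radius.

**Theorem 3.** *Let $\mathcal X_0$ be compact, with diameter at most $1$ and doubling dimension at most $d$, where $d\ge1$. Set $h=n^{-1/(2\beta+d)}$, and assume that every point of $\mathcal X$ is within distance $h$ of $\mathcal X_0$. For $\lambda=d/(4e^{12}h)$ and $M\ge n$,*
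$$\sup_{\mathscr H(\mathcal X,\beta)}\mathcal R(\hat f_{\lambda,M})\le C\,n^{-2\beta/(2\beta+d)}.$$

The constant depends on neither $D$ nor $d$. By Lemma 1, this rate is minimax whenever $N(r)\gtrsim r^{-d}$.

### 5.4. Forests are minimax on manifolds for $s\in(0,2]$

For $s\le1$, call $f$ *$(s,L)$-smooth* if $|f(y)-f(x)|\le L\|y-x\|^s$ on $\mathcal X$. For $s\in(1,2]$, require instead that for each $x\in\mathcal X$ there is a vector $v_x$ with $\|v_x\|\le L$ and
$$|f(y)-f(x)-\langle v_x,y-x\rangle|\le L\|y-x\|^s\qquad\text{for all }y\in\mathcal X.$$

**Theorem 4.** *Suppose that Assumption 1 holds and that $f$ is $(s,L)$-smooth, with $s\in(0,2]$. For $\lambda=n^{1/(2s+m)}$ and $M\ge n$,*
$$\mathcal R(\hat f_{\lambda,M})\le C(m,\tau,V,L)\;n^{-2s/(2s+m)}.$$

This is the minimax rate in dimension $m$ [20], including at the endpoint $s=2$. The forest attains it without estimating the manifold or its tangent spaces. Averaging is needed for $s>1$ already on an interval [16, Proposition 3].

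### 5.5. Adaptation to the support and the smoothness

The unknown quantities enter the estimator only through $\lambda$, which can be selected by validation. Fit forests with $\lambda=2^j$ for $0\le j\le\log^2n$, and keep the one with the least squared error on $n$ further observations. By [9, Theorem 7.1], the selected forest has risk at most twice the smallest risk on the grid, plus $C(1+\log\log n)/n$.

For fixed $\beta$ and large $n$, the lifetimes used to prove the forest bounds of Theorems 2–4 lie in the range of this grid, except in the cases where those bounds are trivial. Rounding them down to a power of two changes only the constants. The same bounds therefore hold for the selected forest, up to this additive term.

## 6. Conclusion

Isotropic STIT forests adapt to the support of the covariates although their cuts are drawn without seeing it. Over all supports and all ambient dimensions, their worst ratio to the minimax risk is $(\log n)^{2\beta+o(1)}$, against $(\log n)^{3\beta+o(1)}$ for a tree. On doubling sets and manifolds, they attain the intrinsic rates without logarithms.

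We have not determined the exact powers of $\log\log n$ in these ratios, and the condition $M\ge n$ is not optimized. It would also be useful to know how much ambient noise Theorem 4 tolerates when $s>1$.

## 7. Proofs

Given an $r$-cover, we partition $\mathcal X$ into Borel sets $Q_j\subset B(z_j,r)$ and discard those of zero mass. We write $\mu_j=\mu(Q_j)$ and $\nu_j=\mu(\,\cdot\mid Q_j)$.

### Proof of Proposition 1

Let $\nu$ be a probability measure on $\Omega\cap B(z,r)$. By Fact 1 and (4.1), we may work in the arrangement of $\mathcal P$. By translation invariance, we may take $z=0$.

**Weights on the cells.** Let $w(t)=e^{-t^2/(4r^2)}$. Let $I(x)$ be the finite set of hyperplanes of $\mathcal P$ separating $x$ from $0$, and put
$$q(x)=\prod_{(g,t)\in I(x)}w(t).$$
Two points share a cell exactly when they have the same set $I$. Hence $q$ is constant on cells, and distinct cells correspond to distinct finite subsets of $\mathcal P$. For $a>0$, Fact 2 gives
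$$\mathbb E\sum_Aq(A)^a\le\mathbb E\prod_{(g,t)\in\mathcal P}\big(1+w(t)^a\big)=\exp\Big(\frac{\sqrt2\,\pi\lambda r}{\sqrt a}\Big)\le e^{5\lambda r/\sqrt a}.\tag{7.1}$$
For $\|x\|\le r$ and fixed $t\ne0$, the probability that $(g,t)$ separates $x$ from $0$ is at most $\frac12e^{-t^2/(2r^2)}$. A second use of Fact 2 gives
$$\mathbb E\Big[\frac1{q(x)}\Big]\le\exp\Big(\frac{\kappa\lambda}2\int_{\mathbf R}\big(e^{t^2/(4r^2)}-1\big)e^{-t^2/(2r^2)}\,\mathrm dt\Big)\le e^{\lambda r},\tag{7.2}$$
since the exponent equals $(\pi/\sqrt2-\pi/2)\lambda r$.

**Proof of (4.2).** By the Cauchy–Schwarz inequality,
$$\Big(\mathbb E\big[\nu(A_\lambda(x))^{-1/2}\big]\Big)^2\le\mathbb E\Big[\frac1{q(x)}\Big]\;\mathbb E\Big[\frac{q(x)}{\nu(A_\lambda(x))}\Big].$$
The integral of the last factor against $\nu$ is at most $\mathbb E\sum_Aq(A)$. So (7.1) and (7.2) yield
$$\int\Big(\mathbb E\big[\nu(A_\lambda(x))^{-1/2}\big]\Big)^2\nu(\mathrm dx)\le e^{6\lambda r}.\tag{7.3}$$
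Since $\mu(A)\ge\mu_j\nu_j(A)$, applying (7.3) to $\nu_j$ shows that each $Q_j$ contributes at most $e^{6\lambda r}$ to $K_\lambda$.

**Proof of (4.3).** Take $a=1/\log n$. A cell with $q(A)\ge1/n$ satisfies $e\,q(A)^a\ge1$. Therefore
$$\sum_A\big(1\wedge n\nu(A)\big)\le e\sum_Aq(A)^a+n\,\nu\{x:1/q(x)>n\}.$$
By (7.1), (7.2) and Markov's inequality, the expectation is at most
$$e^{1+5\lambda r\sqrt{\log n}}+e^{\lambda r}\le4e^{5\lambda r\sqrt{\log n}}.$$
We conclude with $1\wedge n\mu(A)\le\sum_j(1\wedge n\nu_j(A))$. ∎

### Proof of Proposition 2

Fix $i,j$, and write $d_{ij}=\|z_i-z_j\|$ and $a_A=\nu_i(A)\nu_j(A)$. Since $\mu(A)\ge\sqrt{\mu(A\cap Q_i)\mu(A\cap Q_j)}$,
$$\mathbb P(X\in Q_i,X'\in Q_j)=\mathbb E\sum_A\frac{\mu(A\cap Q_i)\mu(A\cap Q_j)}{\mu(A)}\le\sqrt{\mu_i\mu_j}\;\mathbb E\sum_Aa_A^{1/2}.$$
Hölder's inequality gives
$$\mathbb E\sum_Aa_A^{1/2}\le\Big(\mathbb E\sum_Aa_A\Big)^{1/3}\Big(\mathbb E\sum_Aa_A^{1/4}\Big)^{2/3}.$$
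By Fact 1,
$$\mathbb E\sum_Aa_A=\iint e^{-\lambda\|x-y\|}\nu_i(\mathrm dx)\nu_j(\mathrm dy)\le e^{-\lambda(d_{ij}-2r)}.$$
By (4.1), (7.3) and Jensen's inequality, $\mathbb E\sum_A\nu_i(A)^{1/2}\le e^{3\lambda r}$, and likewise for $\nu_j$. As $2a_A^{1/4}\le\nu_i(A)^{1/2}+\nu_j(A)^{1/2}$, we get $\mathbb E\sum_Aa_A^{1/4}\le e^{3\lambda r}$. Hence
$$\mathbb P(X\in Q_i,X'\in Q_j)\le\sqrt{\mu_i\mu_j}\;e^{8\lambda r/3-\lambda d_{ij}/3}.$$
On this event, $\|X-X'\|\le d_{ij}+2r$. It follows that
$$\mathbb E\,e^{\lambda\|X-X'\|/6}\le e^{3\lambda r}\sum_{i,j}\frac{\mu_i+\mu_j}2e^{-\lambda d_{ij}/6}\le\Gamma e^{3\lambda r}.$$
By Markov's inequality, $\lambda\|X-X'\|/6$ is stochastically dominated by $3\lambda r+\log\Gamma+E$, where $E$ is standard exponential. The moment bound follows from $(\mathbb E E^4)^{1/4}\le3$. ∎

### Proof of Proposition 3

In this proof, constants may depend on $m$, $\tau$ and $V$.

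**Covers.** Let $r=1/\lambda\le\tau$, and let $(z_j)_{j\le J}$ be a maximal $r$-separated subset of $\mathcal X$. It is an $r$-cover. The sets $\mathcal X\cap B(z_j,r/2)$ are disjoint. Each contains a graph over an $m$-dimensional ball of radius $r/4$, so each has volume at least $cr^m$.

On the other hand, $\mathcal X\cap B(z_i,a)$ has volume at most $Ca^m$ for every $a>0$. This follows from the graph representation if $a\le\tau$, and from the total volume otherwise. Thus $J\le C\lambda^m$, and $B(z_i,ur)$ contains at most $Cu^m$ of the $z_j$ for all $u\ge1$. In particular $\Gamma\le C$, and Propositions 1 and 2 give the first two claims.

**Rescaling and localization.** Dilate space by $\lambda$, so that the lifetime becomes $1$. Set $\varepsilon=1/(\tau\lambda)\le1$ and $\rho=\varepsilon^{-1/20}$. The charts are now defined for $\|u\|\le1/\varepsilon$, and
$$\|\mathrm D\varphi(u)\|_{\rm op}\le\varepsilon\|u\|,\qquad\|\varphi(u)\|\le\varepsilon\|u\|^2/2.$$
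Also, $\log p$ is $\varepsilon$-Lipschitz. It suffices to show that the rescaled drift $b$ satisfies $\int\|b\|^2\mathrm d\mu\le C\varepsilon^2$.

Let $G_x$ be the part of the graph at $x$ that lies over $\|u\|\le\rho$. Then $\mathcal X\cap B(x,\rho)\subset G_x\subset B(x,2\rho)$. Let $x+U_x$ be the mean of $\mu$ conditioned on $A_1(x)\cap G_x$. Splitting according to whether $X'\in G_x$ gives
$$\|b(x)-\mathbb EU_x\|\le3\,\mathbb E\big[\|X'-x\|\,\mathbf 1\{\|X'-x\|>\rho\}\mid X=x\big].$$
Since $\mathbb E\,e^{\|X-X'\|/6}\le C$, the square of the right side has integral at most $Ce^{-\rho/12}\le C\varepsilon^2$. It remains to prove that $\|\mathbb EU_x\|\le C\varepsilon$ for each $x$. We take $x=0$.

**The flat cell.** Use Fact 1, and orient the hyperplanes $(g_i,t_i)$ so that $t_i>0$. Write $g_i=g_i'+g_i''$, with $g_i'\in T$ and $g_i''\in T^\perp$. Define
$$Z=\{u\in T:\ \langle g_i',u\rangle\le t_i\ \text{for all }i\},$$
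$$Z'=\{u\in T:\ \|u\|\le\rho,\ \langle g_i',u\rangle+\langle g_i'',\varphi(u)\rangle\le t_i\ \text{for all }i\}.$$
Up to a null set, $A_1(0)\cap G_0$ is the graph over $Z'$.

Order the hyperplanes by increasing $d_i=t_i/\|g_i'\|$. By a change of variables in $\Lambda$, the $d_i$ form a homogeneous Poisson process on $(0,\infty)$, whose rate depends only on $m$. The marks $g_i$ are i.i.d. and independent of $(d_i)$, with law proportional to $\|g'\|\gamma_D(\mathrm dg)$. In particular, $g_i''$ is standard Gaussian and independent of $g_i'$.

Let $R=\sup_{u\in Z}\|u\|$, and fix a finite $1/2$-net of the unit sphere of $T$. For each net point, take the first $i$ such that $g_i'/\|g_i'\|$ is within distance $1/2$ of it. Every unit vector has inner product at least $1/2$ with one of these normals. So $R$ is at most twice the largest of the corresponding $d_i$, each of which is exponential. Hence $\mathbb P(R>a)\le Ce^{-ca}$.

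The centroid $\bar u$ of $Z$ is therefore integrable. Since $Z$ and $-Z$ have the same law, $\mathbb E\bar u=0$.

**Size of the perturbation.** Put
$$\xi_i=\sup_{\|u\|\le\rho}\frac{|\langle g_i'',\varphi(u)\rangle|}{\varepsilon(1+\|u\|)^3}.$$
On the ball of radius $a\wedge\rho$, the map $\varphi$ is $\varepsilon a$-Lipschitz and bounded by $\varepsilon a^2$. The supremum of $\langle g_i'',\varphi(u)\rangle$ over this ball is nonnegative. Its mean is at most $\varepsilon a^2\sqrt m$ by the Sudakov–Fernique inequality, and its variance is at most $\varepsilon^2a^4$ by the Gaussian Poincaré inequality (see [4] for both). Summing over both signs and over $a=2^j$, $j\ge0$, gives $(\mathbb E\xi_i^2)^{1/2}\le C\sum_j2^{-j}\le C$.

The origin may be very close to a facet of $Z$, so we move to the point $o=-(d_2/2)\,g_1'/\|g_1'\|$. Its slacks satisfy
$$\sigma_i:=t_i-\langle g_i',o\rangle\ge\tfrac12\|g_i'\|\,d_{i\vee2}\qquad\text{for all }i\ge1.$$
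In particular $o\in Z$. Let $S=\sup_i\xi_i/\sigma_i$. By independence,
$$\mathbb ES^{3/2}\le C\;\mathbb E\|g_1'\|^{-3/2}\sum_{i\ge2}\mathbb E\,d_i^{-3/2}\le C.\tag{7.4}$$
The first expectation is finite even for $m=1$, thanks to the factor $\|g'\|$ in the law of the marks. The series converges because $d_i$ has a gamma law of shape $i$, so that $\mathbb E\,d_i^{-3/2}\le Ci^{-3/2}$ for $i\ge2$.

**Comparison of the two cells.** For $a>0$, let
$$Z_a=o+a(Z-o)=\{u:\langle g_i',u-o\rangle\le a\sigma_i\ \text{for all }i\}.$$
Consider the event $\mathcal E=\{2R\le\rho,\ \varepsilon S(1+\rho)^3\le1/2\}$. For $\|u\|\le\rho$ we have
$$|\langle g_i'',\varphi(u)\rangle|\le\varepsilon S(1+\|u\|)^3\sigma_i.$$
On $\mathcal E$, this first gives $Z'\subset Z_{3/2}\subset B(0,2R)$. Applying it again with $\|u\|\le2R$ gives
$$Z_{1-\eta}\subset Z'\subset Z_{1+\eta},\qquad\eta=\varepsilon S(1+2R)^3\le1/2.$$
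The uniform laws on $Z$ and $Z'$ are thus at total variation distance at most $1-\big(\frac{1-\eta}{1+\eta}\big)^m\le2m\eta$.

In the chart, $\mu$ has density $p(u+\varphi(u))\det(I+\mathrm D\varphi^\top\mathrm D\varphi)^{1/2}$. Its logarithm differs from its value at $0$ by at most $(m+2)\varepsilon\|u\|$. So $\mu$, conditioned on $Z'$, is within $C\varepsilon R$ of the uniform law on $Z'$ in total variation.

All these laws are supported in $B(0,2R)$, and the normal component of $U_0$ has norm at most $2\varepsilon R^2$. Hence, on $\mathcal E$,
$$\|U_0-\bar u\|\le C\varepsilon(1+S)(1+R)^4.$$
By Hölder's inequality and (7.4), the right side has expectation at most $C\varepsilon$.

Outside $\mathcal E$, we use $\|U_0-\bar u\|\le2\rho+R$. By (7.4), $\mathbb P(\mathcal E^c)\le Ce^{-c\rho}+C(\varepsilon\rho^3)^{3/2}$. The contribution of $\mathcal E^c$ is therefore at most
$$3\rho\,\mathbb P(\mathcal E^c)+\mathbb E[R\,\mathbf 1\{R>\rho\}]\le C\rho e^{-c\rho}+C\varepsilon^{3/2-11/40}\le C\varepsilon.$$
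Since $\mathbb E\bar u=0$, we obtain $\|\mathbb EU_0\|\le C\varepsilon$. ∎

### Proof of Theorem 1

**A fixed partition.** Let $\hat f$ be the tree estimate on a fixed partition, and let $\bar f(x)$ be the $\mu$-average of $f$ over the cell $A(x)$. The number $N_x$ of observations in this cell is binomial. Given $N_x\ge1$, the responses in the cell are i.i.d., with mean $\bar f(x)$ and variance at most $1$. If $N_x=0$, then $(\hat f(x)-\bar f(x))^2\le1$. Using $\mathbb E[1/(N_x+1)]\le1/(n\mu(A(x)))$, we get
$$\mathbb E(\hat f(x)-\bar f(x))^2\le\mathbb E\Big[\frac1{N_x\vee1}\Big]\le1\wedge\frac2{n\mu(A(x))}.\tag{7.5}$$
Consequently,
$$\mathcal R(\hat f)\le2\int(\bar f-f)^2\,\mathrm d\mu+\frac4n\sum_A\big(1\wedge n\mu(A)\big).\tag{7.6}$$

**A tree.** For the partition $\Pi_\lambda$, Jensen's inequality and Proposition 2 give
$$\mathbb E\int(\bar f-f)^2\,\mathrm d\mu\le\mathbb E\|X-X'\|^{2\beta}\le\delta^{2\beta}.\tag{7.7}$$
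Together with (7.6) and (4.3), this proves (5.2).

**A forest.** Let $\mathbb E_\Pi$ denote expectation over the partition only. Set $\hat f_\infty=\mathbb E_\Pi\hat f$ and $\tilde f=\mathbb E_\Pi\bar f$. Given the sample, the trees are i.i.d. and bounded by $1$, so $\mathcal R(\hat f_{\lambda,M})\le\mathcal R(\hat f_\infty)+1/M$.

The partition is independent of the sample. Minkowski's integral inequality and (7.5) thus give
$$\Big(\mathbb E(\hat f_\infty(x)-\tilde f(x))^2\Big)^{1/2}\le\sqrt{2/n}\;\mathbb E_\Pi\big[\mu(A_\lambda(x))^{-1/2}\big].$$
Squaring and integrating over $x$, we obtain
$$\mathcal R(\hat f_{\lambda,M})\le2\int(\tilde f-f)^2\,\mathrm d\mu+\frac{4K_\lambda}n+\frac1M.\tag{7.8}$$
This inequality uses no smoothness of $f$. By Jensen's inequality and (7.7), the integral is at most $\delta^{2\beta}$. Now (4.2) proves (5.1). ∎

### Proof of Lemma 1

A maximal $r$-separated set yields a partition of $\mathcal X$ into at most $N(r)$ sets of diameter at most $2r$. The upper bound follows from (7.6), or from the zero estimator when $\psi_n=1$.

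For the lower bound, choose $r$ with $r^{2\beta}=\psi_n/2$, so that $N(r)/n\ge\psi_n/2$. Let $\mu$ be uniform on an $r$-separated set of size $N(r)$. At each of these points, let $Y\in\{-1,1\}$ have mean $a$ or $-a$, where $a=r^\beta/4$. Every choice of signs gives a distribution in $\mathscr H(\mathcal X,\beta)$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $5na^2/N(r)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. If the signs are uniformly random, any estimator therefore has the wrong sign at each point with probability at least $1/4$. Its average risk is at least $a^2/4=\psi_n/128$. ∎

### Proof of Theorem 2

By Lemma 1, it suffices to compare the risks with $\psi_n$. The case $\psi_n\ge1/2$ is trivial. Otherwise, choose $r$ with $r^{2\beta}+N(r)/n\le2\psi_n$. Since $\psi_n\ge1/n$, we may also require $r^{2\beta}\ge1/n$. A maximal $r$-separated set is then an $r$-cover with $\Gamma\le J\le N(r)\le n$.

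For the forest, take $\lambda=1/r$. Then $\delta\le Cr\log n$, and (5.1) gives the claim. For the tree, take $\lambda=1/(r\sqrt{\log n})$. Then $\delta\le Cr(\log n)^{3/2}$, and (5.2) gives the claim. ∎

### Proof of Proposition 4

**Construction.** Let $J=2\lceil n^{1/4}\rceil$, and define $r$ by $r^{2\beta}=J/n$. In case (i), set
$$k=\lceil\log^2n\rceil,\qquad\lambda_0=\frac{\log(4k)}r.$$
In case (ii), set
$$k=\lceil\sqrt n\rceil,\qquad\ell=\lceil3\log_2\log n\rceil,\qquad\theta=\sqrt{\frac{\log k}\ell},\qquad\lambda_0=\frac{2\ell}{\theta r}.$$
In both cases, let $\rho=(\log J)/(12\lambda_0)$. The ratio $\rho/r$ is of order $\log n/\log\log n$ in case (i), and of order $(\log n/\log\log n)^{3/2}$ in case (ii). For large $n$, uniformly in $\beta$, we have $r\le\rho\le1$, $\lambda_0\ge n^{1/4}$ and $2Jk\le n$.

Take orthonormal vectors $a_i,b_i,e_{ij}$, for $i\le J$ and $j\le k$. Let
$$\mathcal X_1=\{\rho a_i\}_i,\qquad\mathcal X_2=\{b_i+re_{ij}\}_{i,j},\qquad\mathcal X=\mathcal X_1\cup\mathcal X_2.$$
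The points of $\mathcal X_2$ with the same index $i$ form a *cluster*. Let $\mu$ be the equal mixture of the uniform laws on $\mathcal X_1$ and $\mathcal X_2$. Set $f(\rho a_i)=(-1)^i\rho^\beta/2$, and $f=0$ on $\mathcal X_2$. Let $Y=f(X)\pm1/2$, with an independent fair sign.

This distribution belongs to $\mathscr H(\mathcal X,\beta)$. Since $\mathcal X$ splits into $2J$ sets of diameter at most $2r$, (7.6) gives $\mathcal R_n^*(\mathcal X,\beta)\le16r^{2\beta}$. It thus suffices to show that the risk is always at least $\rho^{2\beta}/64$.

Write $\hat f_{\lambda,M}(x)=\sum_lW_l(x)Y_l$, where the weights do not depend on the responses, and let $\omega(x,y)=\mathbb E\sum_lW_l(x)\mathbf 1\{X_l=y\}$.

**Short lifetimes.** Suppose that $\lambda\le\lambda_0$, and let $x\in\mathcal X_1$. Apply (7.3) to the uniform law on $\mathcal X_1\subset B(0,\rho)$. Its integrand is constant by symmetry, so
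$$\omega(x,x)\le\mathbb E|A_\lambda(x)\cap\mathcal X_1|^{-1}\le\mathbb E|A_\lambda(x)\cap\mathcal X_1|^{-1/2}\le J^{-1/2}e^{3\lambda\rho}\le J^{-1/4}\le\tfrac12.$$
By symmetry again, $\omega(x,y)$ takes a common value $\omega'\ge0$ on $\mathcal X_1\setminus\{x\}$. Since $f$ sums to zero on $\mathcal X_1$, we get $\mathbb E\hat f_{\lambda,M}(x)=(\omega(x,x)-\omega')f(x)$. The bias at $x$ is therefore at least $\rho^\beta/4$ in absolute value. In both cases, the risk is at least $\rho^{2\beta}/32$.

**Long lifetimes, case (i).** Suppose that $\lambda>\lambda_0$, and let $x\in\mathcal X_2$. By Fact 1, its cell contains another point of $\mathcal X$ with probability at most $ke^{-\lambda r}+ne^{-\lambda}\le1/2$. Independently, $x$ appears in the sample with probability at least $1/2$. Hence $\omega(x,x)\ge1/4$. By the independence of the noise and the Cauchy–Schwarz inequality,
$$\mathbb E(\hat f_{\lambda,M}(x)-f(x))^2\ge\frac14\,\mathbb E\sum_lW_l(x)^2\ge\frac{\omega(x,x)^2}{4n\mu(\{x\})}\ge\frac{Jk}{32n}.$$
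The risk is thus at least $kr^{2\beta}/64\ge\rho^{2\beta}/64$.

**Long lifetimes, case (ii).** Suppose that $\lambda>\lambda_0$. A cell $A$ meeting $\mathcal X_2$ has $n\mu(A)\ge1$. If $N_A$ is its number of observations, its contribution to the risk, given the partition, is at least
$$\frac{\mu(A)}4\,\mathbb E\Big[\frac{\mathbf 1\{N_A>0\}}{N_A}\Big]\ge\frac{\mu(A)}4\,\frac{\mathbb P(N_A>0)^2}{\mathbb EN_A}\ge\frac1{16n}.$$
By (4.1), we may count these cells in the arrangement.

Fix a cluster $i$. The number of hyperplanes whose offset $t-\langle g,b_i\rangle$ lies in $[0,\theta r]$ is Poisson, with mean $\kappa\lambda\theta r\ge2\ell$. For large $n$, there are at least $\ell$ of them with probability at least $3/4$. On this event, keep the $\ell$ with the smallest offsets.

Given the offsets, the corresponding variables $\langle g,e_{ij}\rangle$ are independent standard Gaussians. The $k$ points of the cluster thus have independent sign patterns. For large $n$, each point has any prescribed pattern with probability at least $\gamma_1((\theta,\infty))^\ell\ge e^{-\ell\theta^2}=1/k$. So each of the $2^\ell$ patterns occurs with probability at least $1-1/e$. On average, the cluster meets at least $2^\ell/3$ cells.

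Summing over clusters overcounts the cells by at most the number of pairs of points from different clusters that share a cell. The expectation of this number is at most $n^2e^{-\lambda}\le1$. On average, at least $J2^\ell/4$ cells therefore meet $\mathcal X_2$. The risk is at least
$$\frac{J2^\ell}{64n}\ge\frac{r^{2\beta}\log^3n}{64}\ge\frac{\rho^{2\beta}}{64}.\qquad∎$$

### Proof of Theorem 3

Let $r=4e^{12}h$, so that $\lambda=d/r$. If $r>1$, then $h^{2\beta}\ge c$ and the claim is trivial. Otherwise, take a maximal $r$-separated subset $(z_j)_{j\le J}$ of $\mathcal X_0$. It is a $2r$-cover of $\mathcal X$.

For $u\ge1$, the doubling property covers $\mathcal X_0\cap B(z_i,ur)$ by at most $(4u)^d$ balls of radius $r/2$. Each of these contains at most one $z_j$. Hence $J\le(4/r)^d$, and
$$\Gamma\le\sum_{u=1}^\infty(4u)^de^{-d(u-1)/6}\le\Big(\sum_{u=1}^\infty4ue^{-(u-1)/6}\Big)^d\le e^{6d}.$$
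We apply (5.1) with radius $2r$. Then $\delta\le90r$ and $Je^{12\lambda r}\le h^{-d}=nh^{2\beta}$. Since also $1/M\le h^{2\beta}$, all three terms are at most $Ch^{2\beta}$. ∎

### Proof of Theorem 4

Here constants may depend on $m,\tau,V$ and $L$. If $\lambda<1/\tau$, then $n\le C$ and the claim is trivial. Otherwise Proposition 3 applies, and gives $\mathbb E\|X-X'\|^{2s}\le C\lambda^{-2s}$.

Recall that $\tilde f(x)=\mathbb E[f(X')\mid X=x]$. For $s\le1$, Jensen's inequality gives $\int(\tilde f-f)^2\mathrm d\mu\le C\lambda^{-2s}$. For $s\in(1,2]$,
$$|\tilde f(x)-f(x)|\le L\|b_\lambda(x)\|+L\,\mathbb E\big[\|X'-X\|^s\mid X=x\big],$$
so that $\int(\tilde f-f)^2\mathrm d\mu\le C(\lambda^{-4}+\lambda^{-2s})\le C\lambda^{-2s}$. In both cases, (7.8) yields
$$\mathcal R(\hat f_{\lambda,M})\le C\Big(\lambda^{-2s}+\frac{\lambda^m}n\Big)+\frac1M.$$
The stated choices of $\lambda$ and $M$ finish the proof. ∎
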